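# When Can a Learner Know What It Knows?

Claude

*Autonomous unpublished manuscript*

## Evidence before Prediction

**Abstract.** A KWIK ("knows what it knows") learner must either predict the target's value accurately or abstain, and it sees a label only when it abstains. The papers that introduced the model asked whether a deterministic KWIK learner can be made to work under noise, and which dimension controls the number of abstentions. We answer both questions for real-valued classes, against an adversary that knows the target and sees every label.

We treat each prediction as a commitment and bound the evidence available before it. A class is polynomially learnable under noise exactly when its eluder dimension is polynomial. The cost is larger than pairwise testing suggests. Eluder dimension $\varepsilon^{-p}$ gives $\widetilde O(\varepsilon^{-(p+2)^2/2})$ abstentions, and this exponent is optimal for every $p>0$. For linear regression in $d$ dimensions, we determine the number of abstentions up to a universal constant:
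$$
\Theta\!\left(\frac{d\log(1/\varepsilon)}{\varepsilon^2}\Bigl(d+\log\frac{\log(1/\varepsilon)}{\delta}\Bigr)\right).
$$

## 1 Introduction

KWIK learning is online prediction with a guarantee on every answer. An adversary presents inputs one at a time. On each input the learner predicts or abstains. With probability $1-\delta$, all of its predictions must be accurate to within $\varepsilon$. Its cost is the number of abstentions. The model isolates the supervised step of model-based reinforcement learning, where inputs depend on earlier observations [2, 3].

Without noise, the optimal rule is to abstain when two consistent hypotheses disagree. With noise, no hypothesis is ever strictly excluded. Two questions go back to [2, 3]. *Is there a general scheme that makes a deterministic KWIK learner work under noise? Is there a dimension from which KWIK bounds can be derived?* The standard example has also had a gap. Noiseless linear regression takes $d$ abstentions. With noise, confidence ellipsoids give $\widetilde O(d^2/\varepsilon^2)$, while pairwise testing forces only $\widetilde\Omega(d/\varepsilon^2)$.

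**Abstain or commit.** Our starting point is an idea of Saligrama [1] from safe adaptive control. There, a commitment is an action that gives up the guarantee under some alternative model. It must be rare under that alternative, and only the record stopped before the action can justify it.

A KWIK prediction is such an action. It gives up the guarantee under every target whose value is far from the prediction. We assign each round its own alternative and add the resulting bounds. Single alternatives lead to a dimension, which we call the precommitment dimension. Mixtures of alternatives lead to the sharp rates.

**Serial-number example.** Let the inputs be the positive integers and let
$$
f_j(x)=\frac1{4j}+\frac14\mathbf 1\{x=j\},\qquad j\ge1 .
$$
One exact label identifies $j$, so a deterministic learner abstains once. Now add noise and present $n+1,\dots,2n$ under the target $f_{3n}$. When input $j$ arrives, the KL divergence between the records under $f_{3n}$ and $f_j$ is at most $1/(32n)$. These two targets differ by more than $1/4$ at $j$. The learner must therefore abstain on a constant fraction of the $n$ inputs, and $n$ is arbitrary. A general scheme can exist only for deterministic learners that tolerate small label errors.

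**Contributions.**

1. **Characterization.** Polynomial learnability under noise, polynomial eluder dimension, and polynomial deterministic learnability with inverse-polynomial error tolerance are equivalent (Corollary 2).

2. **The optimal general bound.** If $e(\cdot)$ is the eluder dimension, then, up to logarithms and constants in the scale,
$$
\frac{e(\varepsilon)\;e\bigl(\varepsilon/\sqrt{e(\varepsilon)}\bigr)}{\varepsilon^2}
$$
abstentions suffice (Theorem 4). Both factors are necessary (Theorem 2). The dimension at any one fixed scale can underestimate the cost superpolynomially.

3. **Linear regression.** We prove the rate in the abstract (Theorems 3 and 5). The lower bound shows that $d^2$ is necessary. The matching algorithm takes $O(d^2)$ time per round and removes a logarithmic factor from the confidence-ellipsoid bound.

## 2 Setup

### 2.1 The interaction

Let $\mathcal F$ be a class of functions $\mathcal X\to[-\frac12,\frac12]$. The environment chooses a target $f\in\mathcal F$. In round $t=1,2,\dots$ it chooses an input $x_t$, which may depend on $f$ and on the entire past. The learner outputs a number $\hat y_t$ or abstains. A label
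$$
y_t=f(x_t)+\xi_t
$$
is then generated. The learner sees it only if it abstained. Hidden labels are private randomness of the environment.

The noise is conditionally 1-sub-Gaussian: $\mathbb E[\exp(\lambda\xi_t)\mid f,\text{past},x_t]\le \exp(\lambda^2/2)$ for all real $\lambda$. All lower bounds use independent standard Gaussian noise.

**Definition 1 (KWIK complexity).** $B(\varepsilon,\delta)$ is the least $B$ for which some learner has the following guarantee in every environment. With probability at least $1-\delta$, it abstains at most $B$ times and every prediction satisfies $|\hat y_t-f(x_t)|\le\varepsilon$.

**Definition 2 (Tolerant learner).** A deterministic learner is *$(u,\zeta,b)$-tolerant* if, whenever all its labels are within $\zeta$ of the target's values, it abstains at most $b$ times and all its predictions are accurate to within $u$.

### 2.2 The stopped record and its dimension

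The answer in round $t$ is a function of the learner's coins and of the *stopped record*
$$
S_t=(x_1,y_1,\dots,x_{t-1},y_{t-1},x_t).
$$
For fixed inputs and Gaussian noise, the KL divergence between the laws of $S_t$ under targets $f$ and $h$ is $\frac12\sum_{s<t}(h(x_s)-f(x_s))^2$.

**Definition 3 (Precommitment dimension).** A *$(u,\beta)$-sequence* consists of a base $f\in\mathcal F$ and pairs $(x_t,h_t)\in\mathcal X\times\mathcal F$ such that, for every $t$,
$$
|h_t(x_t)-f(x_t)|>u,\qquad \sum_{s<t}\bigl(h_t(x_s)-f(x_s)\bigr)^2\le\beta .
$$
We call the sum the *energy* of $h_t$. Let $n(u,\beta)$ be the supremum of the lengths of such sequences. Put
$$
D(\varepsilon)=n(\varepsilon,1),\qquad e(\varepsilon)=\sup_{u\ge\varepsilon}n(u,u^2).
$$

We call $D$ the *precommitment dimension*. The quantity $e$ is the eluder dimension of Russo and Van Roy [8], in the form used in [9, 10]. The next lemma is their bucketing argument.

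**Lemma 1.** For every integer $k\ge1$, $n(u,k\beta)\le k\,n(u,\beta)$. Consequently,
$$
e(\varepsilon)\le D(\varepsilon)\le\lceil\varepsilon^{-2}\rceil\, e(\varepsilon).
$$

*Proof.* Distribute the terms of a $(u,k\beta)$-sequence among $k$ buckets, in order. Put term $t$ in a bucket whose current inputs carry at most $\beta$ of the energy of $h_t$. Such a bucket exists by averaging. Each bucket is then a $(u,\beta)$-sequence. This proves the first claim and the upper bound on $D$. The lower bound holds because functions in $\mathcal F$ differ by at most one, so only $u<1$ contributes to $e$. ∎

## 3 Limits from Information before Prediction

### 3.1 One alternative per round

**Theorem 1 (Pairwise limit).** For every class and every $\delta\le1/32$,
$$
B(\varepsilon,\delta)\ge\tfrac1{14}\,D(2\varepsilon)\log(1/\delta).
$$

*Proof.* Take a $(2\varepsilon,1)$-sequence of length $n$. Present each of its inputs $r=\lfloor\frac13\log(1/\delta)\rfloor\ge1$ times in a row. Fix a round $t$ that presents the $i$th input $x$. Let $A_t$ be the event that the learner predicts within $\varepsilon$ of $f(x)$ in that round.

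Under $h_i$ this event is an error, so $\mathbb P_{h_i}(A_t)\le\delta$. The KL divergence between the laws of $S_t$ under $f$ and $h_i$ is at most $r$: earlier inputs contribute at most $r/2$, as do earlier copies of $x$. Data processing gives
$$
\mathbb P_f(A_t)\log(1/\delta)\le r+\log2 ,
$$
and hence $\mathbb P_f(A_t)\le\frac13+\frac15=\frac8{15}$.

Under $f$, at least $rn-B$ of the events $A_t$ occur with probability at least $31/32$. Thus $\frac{31}{32}(rn-B)\le\frac8{15}rn$, which gives $B\ge0.44\,rn$. Finally, $r\ge\frac16\log(1/\delta)$. ∎

### 3.2 Many alternatives per round

Every single alternative may be distinguishable from the target while a mixture of alternatives is not. The next lemma covers mixtures. Call a randomized environment *admissible* if its target lies in $\mathcal F$ with probability at least $31/32$ and it ignores the learner's answers. It may use past labels.

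**Lemma 2 (Mixture limit).** Let $P,Q_1,\dots,Q_n$ be admissible environments. Suppose that for each $t\le n$ there is a coupling of $P$ and $Q_t$ under which, with probability at least $1/4$, the records $S_t$ coincide and the two targets differ by more than $2\varepsilon$ at $x_t$. Then $B(\varepsilon,1/32)\ge n/8$.

*Proof.* In an admissible environment, the learner's guarantee fails with probability at most $1/16$. Let $A_t$ be the event that it predicts accurately in round $t$ under $P$. Run the learner with the same coins on both sides of the coupling. When the coupling succeeds, $A_t$ implies an error under $Q_t$. Hence $P(A_t)\le\frac34+\frac1{16}$. Counting as in Theorem 1 gives $\frac{15}{16}(n-B)\le\frac{13}{16}n$, so $B\ge2n/15$. ∎

## 4 Mechanisms and Examples

We give two ways in which mixtures defeat pairwise evidence. The first uses structure far below the accuracy level. The second uses a single adaptive query.

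### 4.1 Fine structure hidden by the noise

**Theorem 2 (Two scales are necessary).** Let $0<\varepsilon\le1/10$. Let $k,m\ge1$ be integers with $A:=2+\lceil\log_2m\rceil\le k$. There is a finite class such that, for every $u>0$,
$$
e(u)\le78kA^2\,\mathbf 1\{u<5\varepsilon\}+2m\,\mathbf 1\bigl\{u<\varepsilon\sqrt{A/k}\bigr\},
$$
and
$$
B(\varepsilon,1/32)\ge\frac{km}{256\,\varepsilon^2}.
$$
The lower bound holds on an input sequence fixed in advance.

The proof is in Appendix A.1. The inputs form $m$ cells of $k$ points. A hypothesis has at most one spike, and it records the spike's cell in the parities of small offsets. Different parity patterns are easy to separate one pair of hypotheses at a time. After averaging over the offsets, even and odd parities produce almost the same labels.

**Corollary 1.**

(a) For every $p>0$, some class has $e(u)=\widetilde O(u^{-p})$ and $B(\varepsilon,1/32)=\Omega\bigl(\varepsilon^{-(p+2)^2/2}\bigr)$.

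(b) For every fixed $u\le1/10$ and all integers $A\ge2$, some class has $e(u)=O(A^3)$ and $B(1/10,1/32)=\Omega(2^A)$.

*Proof.* For (b), take $\varepsilon=1/10$, $m=2^{A-2}$ and $k=\lceil A/(10u)^2\rceil$.

For (a), apply Theorem 2 for each sufficiently large $n$ with
$$
\varepsilon=2^{-n},\qquad k=\lceil\varepsilon^{-p}\rceil,\qquad m=\lceil\varepsilon^{-p(p+2)/2}\rceil .
$$
Then $A=O(\log(1/\varepsilon))$ and $km/\varepsilon^2\ge\varepsilon^{-(p+2)^2/2}$. If $u<5\varepsilon$, then $kA^2=\widetilde O(u^{-p})$. If $u<\varepsilon\sqrt{A/k}$, then $m\le2(\sqrt A/u)^p=\widetilde O(u^{-p})$.

Take the product of these classes on the disjoint union of their domains. Its eluder dimension is at most the sum over the factors, and only $O(\log(1/u))$ factors contribute at scale $u$. A learner for the product is a learner for each factor. Monotonicity in $\varepsilon$ extends the bound beyond dyadic values. ∎

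### 4.2 A query aimed at the estimation error

The *linear class* consists of the functions $x\mapsto\langle\theta,x\rangle$ with $\|\theta\|_2\le\frac12$, on the unit ball of $\mathbb R^d$. Write $\Lambda=\log(1/\varepsilon)$.

**Theorem 3 (Linear lower bound).** There are universal constants $c,\varepsilon_0>0$ such that, for all $d\ge1$, $\varepsilon\le\varepsilon_0$ and $\delta\le1/32$, the linear class has
$$
B(\varepsilon,\delta)\ge c\,\frac{d\Lambda}{\varepsilon^2}\Bigl(d+\log\frac\Lambda\delta\Bigr).
$$

The proof is in Appendix A.2. For the $d^2$ term, the environment $P$ presents independent random directions. The alternative $Q_t$ does the same before round $t$, and then points the input along the whitened posterior error. Given the past, that direction is still uniform. The stopped records have identical laws, so the precommitment information is zero. Yet the error in the aimed direction is about $\sqrt d$ times the typical error. The learner must abstain on the random inputs because it cannot exclude the aimed one.

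| Class | Precommitment dimension | Abstentions at $\delta=1/32$ |
|---|---|---|
| Corollary 1(a) | $\widetilde O(\varepsilon^{-(p+2)})$ | $\widetilde\Theta(\varepsilon^{-(p+2)^2/2})$ |
| Linear | $\Theta(d\Lambda/\varepsilon^2)$ | $\Theta\bigl(d\Lambda(d+\log\Lambda)/\varepsilon^2\bigr)$ |

*Table 1. Pairwise evidence and the true cost. The upper bounds on abstentions are proved next. The upper bound on the linear dimension follows from Lemma 1 and $e(\varepsilon)=O(d\Lambda)$ [8, 10].*

## 5 Recovery from Noise

### 5.1 Converting a tolerant deterministic learner

**Lemma 3 (Tolerance and dimension).**

(a) If $e(u)<\infty$, there is a $(u,\zeta,e(u))$-tolerant learner with $\zeta=u/(2\sqrt{e(u)+1})$.

(b) If there is a $(u,\zeta,b)$-tolerant learner, then $D(2u)\le\lceil\zeta^{-2}\rceil b$.

**Theorem 4 (General conversion).** Suppose $1\le D(\varepsilon)<\infty$, and put $\gamma=(24D(\varepsilon))^{-1/2}$. Any $(\gamma,\zeta,b)$-tolerant learner with $\zeta\le\gamma$ can be converted into a learner for noisy labels, giving
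$$
B(\varepsilon,\delta)=O\Bigl(D(\varepsilon)\bigl[\,b\log(2/\zeta)+\log(2/\delta)\bigr]\Bigr).
$$
In particular, by Lemma 3(a),
$$
B(\varepsilon,\delta)=O\Bigl(D(\varepsilon)\bigl[\,e(\gamma)\log\bigl(D(\varepsilon)(e(\gamma)+2)\bigr)+\log(2/\delta)\bigr]\Bigr).
$$

The proofs are in Appendices B.1 and B.2. The converted learner simulates the deterministic one under every possible string of rounded labels. It selects a simulation by least squares and keeps the hypotheses close to it. The approximation error enters the confidence radius as $\gamma^2$, which is why $\gamma$ of order $D(\varepsilon)^{-1/2}$ suffices.

**Corollary 2 (Characterization).** For a family of classes indexed by $n$, the following are equivalent.

1. $B(\varepsilon,\delta)$ is bounded by a polynomial in $n$, $1/\varepsilon$ and $1/\delta$.
2. $e(\varepsilon)$ is bounded by a polynomial in $n$ and $1/\varepsilon$.
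3. For every $u$ there is a $(u,\zeta,b)$-tolerant learner with $b$ and $1/\zeta$ bounded by a polynomial in $n$ and $1/u$.

*Proof.* Theorem 1 and Lemma 1 give (1)⇒(2). Theorem 4 and Lemma 1 give (2)⇒(1). Lemmas 1 and 3 give (2)⇔(3). ∎

**Corollary 3 (Optimal exponent).** If $e(u)=\widetilde O(u^{-p})$, then $B(\varepsilon,1/32)=\widetilde O(\varepsilon^{-(p+2)^2/2})$. For every $p>0$, this exponent is attained.

*Proof.* Lemma 1 gives $D(\varepsilon)=\widetilde O(\varepsilon^{-(p+2)})$, so $e(\gamma)=\widetilde O(\varepsilon^{-p(p+2)/2})$. Apply Theorem 4 and Corollary 1(a). ∎

### 5.2 Example: linear regression at the optimal rate

For $\varepsilon\le1$, set
$$
\Lambda'=\log\Bigl(1+\frac5{\varepsilon^2}\Bigr),\qquad
\beta=18d+\log\frac{1+\Lambda'}\delta,\qquad
\tau=\frac{\varepsilon^2}{9\beta},\qquad n_0=\lceil\beta/\tau\rceil .
$$
The learner starts with $\mu=0$ and $V=4\beta I$. Write $\|x\|_M^2=x^\top Mx$. On input $x$:

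1. If $\|x\|_{V^{-1}}^2\le\tau$, predict $\langle\mu,x\rangle$.
2. Otherwise abstain and observe $y$. Put $a=\sqrt\tau/\|x\|_{V^{-1}}$ and $(\tilde x,\tilde y)=(ax,ay)$. Update simultaneously
$$
\mu\leftarrow(V+\tilde x\tilde x^\top)^{-1}(V\mu+\tilde x\tilde y),\qquad V\leftarrow V+\tilde x\tilde x^\top .
$$
3. After every $n_0$th abstention, replace $V$ by $V/9$.

**Theorem 5 (Linear upper bound).** This learner abstains at most $72\beta d\Lambda'/\varepsilon^2$ times. With probability at least $1-\delta$, all its predictions are accurate to within $\varepsilon$. Hence, in the range of Theorem 3,
$$
B(\varepsilon,\delta)=\Theta\Bigl(\frac{d\Lambda}{\varepsilon^2}\Bigl(d+\log\frac\Lambda\delta\Bigr)\Bigr).
$$

The proof is in Appendix B.3. Step 3 discounts old evidence. It keeps the squared confidence radius of order $\beta$, whereas in the usual analysis this quantity grows to order $d\Lambda$. Maintaining $V^{-1}$ by rank-one updates takes $O(d^2)$ time per round.

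## 6 Related Work

**Information before commitment.** Saligrama [1] bounds the regret of uniformly safe controllers through the KL divergence of records stopped before a committing action. Theorem 1 applies that argument to each prediction separately. That paper also notes that large pairwise information need not give recovery. Theorems 2 and 3 measure this gap for KWIK learning.

**KWIK regression.** Strehl and Littman [4] gave the first polynomial bound for noisy linear regression, $\widetilde O(d^3/\varepsilon^4)$. Bounds nearly linear in $d$ are stated by Walsh et al. [5] and, for inputs fixed in advance, by Cesa-Bianchi et al. [6]. Theorem 3 shows that no such bound holds with Gaussian noise when inputs may depend on earlier labels. The confidence ellipsoids of Abbasi-Yadkori et al. [7] allow such inputs and give order $d^2\Lambda^2/\varepsilon^2$ at constant confidence. Theorem 5 uses their inequality, together with uncertainty weights similar to those of He et al. [16].

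**Adaptive designs.** Lattimore [12] and Lin et al. [13] show that adaptively collected data can make one linear functional harder to estimate by a dimension-dependent factor. Our lower bound counts abstentions over a whole run. Its data come from a nonadaptive design, and only the final query of each alternative is adaptive.

**Eluder dimension.** Russo and Van Roy [8] bound confidence widths through the eluder dimension and a covering number. Hanneke [11] bounds covering numbers through the eluder dimension. The qualitative implication (2)⇒(1) in Corollary 2 can be assembled from these results. The discretization error in [8] enters linearly, so that route gives the exponent $(p+1)(p+2)$. The exponent $(p+2)^2/2$, its matching lower bound, and the exact linear rate are, to our knowledge, new.

**Borrowed techniques.** Encoding a function's identity in its low-order bits, and relating noise to quantization, appear in Bartlett, Long and Williamson [17]. Moment-matching priors are a classical lower-bound device [14]. Turning a deterministic online learner into a finite family of experts follows Ben-David et al. [15].

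## 7 Discussion and Limitations

**Which scale matters.** Without noise, accuracy $\varepsilon$ requires resolving disagreements of size $\varepsilon$. With noise, evidence is pooled over about $D(\varepsilon)$ labels, so deviations of size $D(\varepsilon)^{-1/2}$ can decide a test. A class that is rich at this finer scale can conceal that evidence.

**What is not settled.** The general bounds are optimal over classes with a given eluder profile. They do not give the exact complexity of each individual class. For classes with two well-separated values, they leave a gap between linear and quadratic dependence on the eluder dimension. The conversion in Theorem 4 is not computationally efficient. The lower bounds are proved for Gaussian noise, and all results assume that the target belongs to the class.

## A Proofs for Section 4

### A.1 Proof of Theorem 2

**Parity matrix.** Consider a binary matrix $(c_{ji})$ with $0\le j\le m$ and $1\le i\le m$. Call distinct indices $i_1,\dots,i_q\in[m]\setminus\{j\}$ *aligned with $j$* if $c_{i_b i_a}=c_{j i_a}$ for all $a<b$.

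For a uniformly random matrix, each choice of $j$ and indices is aligned with probability $2^{-q(q-1)/2}$. Since $m+1\le2^A$, there are at most $2^{A(q+1)}$ choices. For $q=3A$ the product is $2^{(5A-3A^2)/2}<1$. We may therefore fix a matrix in which every aligned sequence has length less than $3A$.

**The class.** Let $\mathcal X=[m]\times[k]$, and call $\{i\}\times[k]$ cell $i$. Put $\gamma=\varepsilon/\sqrt{kA}$, so that $A\gamma=\varepsilon\sqrt{A/k}\le\varepsilon$. A hypothesis consists of:

- an index $j\in\{0,\dots,m\}$;
- one spike point in cell $j$ if $j\ge1$, and no spike if $j=0$;
- offsets $w_i\in\{0,\dots,A\}$ with $w_i\equiv c_{ji}\pmod2$.

Its value at a point $x$ of cell $i$ is
$$
\gamma w_i+4\varepsilon\,\mathbf 1\{x\text{ is the spike}\}\in[0,5\varepsilon].
$$

**Eluder dimension.** Take a nonempty $(u,u^2)$-sequence whose base $f$ has index $j$. Then $u<5\varepsilon$. Its inputs are distinct, since a repeated input would give energy above $u^2$. At most $k$ inputs lie in cell $j$. We split the other terms into two kinds.

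First suppose $x_t$ is not the spike of $h_t$. Then $h_t-f$ takes the same value at every point of this cell, except possibly at that spike. The value has magnitude in $(u,A\gamma]$. The energy bound therefore allows at most one earlier input in the cell. There are at most $2m$ terms of this kind, and none unless $u<A\gamma$.

Now suppose $x_t$ is the spike of $h_t$, in cell $i$. Say that an earlier term in cell $i'$ *conflicts* with $t$ if $c_{ii'}\ne c_{ji'}$. At such an input the offsets differ, so $|h_t-f|\ge\gamma$; if the input is a spike, the difference is at least $3\varepsilon\ge\gamma$. Since $u^2<25kA\gamma^2$, fewer than $25kA$ terms conflict with $t$.

Among terms of this second kind, repeatedly select the last remaining one. Remove it, all terms in its cell, and all terms that conflict with it. Each step removes at most $26kA$ terms. The selected cells, in time order, are aligned with $j$, so there are at most $3A-1$ steps. Since $k+26kA(3A-1)\le78kA^2$, the bound on $e(u)$ follows.

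**Parities are hidden.** For $b\in\{0,1\}$, let $\nu_b$ be the Binomial$(A,\frac12)$ law conditioned on parity $b$. Then
$$
\nu_0(w)-\nu_1(w)=2^{1-A}(-1)^w\binom Aw .
$$
Put $r=\lfloor1/(16\varepsilon^2)\rfloor$. Consider $n\le kr$ labels with mean $\gamma w$. Their sum divided by $\sqrt n$ is sufficient for $w$. It has law $N(\eta w,1)$, where $\eta^2=n\gamma^2\le1/A$.

Let $\varphi$ be the standard Gaussian density. The total variation distance between the label laws under $w\sim\nu_0$ and $w\sim\nu_1$ is
$$
2^{-A}\Bigl\|\sum_{w=0}^A(-1)^w\binom Aw\varphi(\cdot-\eta w)\Bigr\|_1
\le2^{-A}\eta^A\|\varphi^{(A)}\|_1\le2^{-A}\eta^A\sqrt{A!}\le2^{-A}.
$$
The first inequality writes the finite difference as an $A$-fold integral of $\varphi^{(A)}$. The second uses $|\varphi^{(A)}|=|H_A|\varphi$, where the Hermite polynomial $H_A$ satisfies $\int H_A^2\varphi=A!$.

**Abstentions.** Present the $km$ points in a fixed order, each $r$ times in a row. Under $P$, the target has index $0$ and independent offsets $w_i\sim\nu_{c_{0i}}$. Under $Q_t$, it has its spike at $x_t$, in cell $j$ say, and independent offsets $w_i\sim\nu_{c_{ji}}$.

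Changing the parities changes the law of $S_t$ by at most $m2^{-A}\le1/4$ in total variation. Adding the spike shifts at most $r$ labels by $4\varepsilon$. By Pinsker's inequality, this costs at most a further $2\varepsilon\sqrt r\le1/2$.

The records can therefore be coupled to agree with probability at least $1/4$. The targets always differ by at least $3\varepsilon$ at $x_t$. Lemma 2 gives $B\ge kmr/8\ge km/(256\varepsilon^2)$. ∎

### A.2 Proof of Theorem 3

We prove three lower bounds, whose maximum has the stated order. The first and third use the prior $\theta\sim N(0,I/(128d))$. By Markov's inequality, $\|\theta\|>\frac12$ with probability at most $1/32$.

**Step 1: the term $d^2\Lambda/\varepsilon^2$.** Put $\kappa=2048\varepsilon^2$ and define
$$
J_t=128d\,(1+\kappa/d^2)^{t-1},\qquad\rho_t^2=\kappa J_t/d .
$$
Then $J_{t+1}=J_t+\rho_t^2/d$. For $\varepsilon\le2^{-18}$, we have $\rho_t\le1$ for all $t\le n:=\lceil d^2\Lambda/\kappa\rceil$.

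Under $P$, let $x_t=\rho_tz_t$, where the $z_t$ are independent uniform unit vectors. Given the first $t-1$ inputs and labels, the posterior of $\theta$ is $N(\mu,\Sigma)$, with
$$
\Sigma^{-1}=128d\,I+\sum_{s<t}x_sx_s^\top,\qquad\operatorname{tr}\Sigma^{-1}=dJ_t .
$$
The environment $Q_t$ draws its target $\theta'$ from the same prior and imitates $P$ for $t-1$ rounds. It then sets
$$
g=\Sigma^{-1/2}(\theta'-\mu),\qquad z=g/\|g\|,\qquad x_t=\rho_tz .
$$

To couple the two, draw the first $t-1$ rounds once. Draw $\theta$ and $\theta'$ independently from the posterior, and use $x_t=\rho_tz$ on both sides. The vector $g$ is standard Gaussian and independent of the past and of $\theta$. Thus $z$ is a fresh uniform direction, both marginals are correct, and the records coincide.

The targets differ at $x_t$ by
$$
\langle\theta'-\theta,x_t\rangle=\rho_t\|g\|\,z^\top\Sigma^{1/2}z-\rho_t\langle\theta-\mu,z\rangle .
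$$
We use three facts:

- Jensen's inequality gives $z^\top\Sigma^{1/2}z\ge(z^\top\Sigma^{-1}z)^{-1/2}$.
- Markov's inequality gives $z^\top\Sigma^{-1}z\le4J_t$ with probability at least $3/4$.
- The chi-square Chernoff bound gives $\mathbb P(\|g\|^2<d/64)\le(\exp(1)/64)^{d/2}<1/4$.

Hence, with probability at least $1/2$, the first term is at least
$$
\rho_t\sqrt{d/(256J_t)}=\sqrt\kappa/16>2\varepsilon .
$$
Given $g$ and the past, the second term is symmetric about zero. The difference therefore exceeds $2\varepsilon$ with probability at least $1/4$. Lemma 2 gives $B\ge n/8$.

**Step 2: the term $d\Lambda\log(1/\delta)/\varepsilon^2$.** Take the base $\theta=0$. For each standard basis vector $v$ in turn, present $\rho_jv$ with $\rho_j^2=36\varepsilon^2(1+9\varepsilon^2)^j$, for $j=0,1,\dots$ while $\rho_j\le1$.

The alternative $(3\varepsilon/\rho_j)v$ has norm at most $\frac12$ and value $3\varepsilon$ at the current input. Its energy is at most $9\varepsilon^2\sum_{i\ge1}(1+9\varepsilon^2)^{-i}=1$. Thus $D(2\varepsilon)\ge d\Lambda/(9\varepsilon^2)$ for $\varepsilon\le1/36$. Apply Theorem 1.

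**Step 3: the term $d\Lambda\log\Lambda/\varepsilon^2$.** By Step 1 we may assume $d\le\log\Lambda$. Take $\varepsilon$ small, and put
$$
s^2=\frac{16\varepsilon^2}{\log\Lambda},\qquad
\ell=\Bigl\lceil\frac{\log\Lambda}{\log(1+s^2)}\Bigr\rceil,\qquad
K=\Bigl\lfloor\frac\Lambda{4\log\Lambda}\Bigr\rfloor .
$$
For each standard basis vector $v$ in turn, present $\rho_jv$ with $\rho_j^2=128d\,s^2(1+s^2)^j$, for $0\le j<2K\ell$. These inputs lie in the unit ball, because $s\le\varepsilon$ and $(1+s^2)^{2K\ell}\le\Lambda^{4K}\le1/\varepsilon$.

Before input $j$, the posterior precision of the current coordinate is $128d(1+s^2)^j$. The current target value therefore has posterior variance $s^2$. Divide each coordinate's rounds into $2K$ blocks of length $\ell$. Each block multiplies the precision by at least $\Lambda$.

Call an odd-numbered block *used* if the learner predicts in it. Let $t$ be its first prediction round, and let $M_t$ be the posterior mean of $f(x_t)$ at the end of the following block. Call the block *flagged* if $|\hat y_t-M_t|>2\varepsilon$.

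Given $S_t$ and the learner's coins, $M_t$ is Gaussian with variance at least $s^2(1-1/\Lambda)\ge s^2/2$. A used block is therefore flagged with conditional probability at least
$$
\mathbb P\bigl(|N(0,1)|>\sqrt{(\log\Lambda)/2}\bigr)\ge\Lambda^{-1/3}.
$$
The flag is determined before the next odd block starts. So the probability that at least $\sqrt\Lambda$ blocks are used and none is flagged is at most $(1-\Lambda^{-1/3})^{\sqrt\Lambda}=o(1)$.

At the end of the following block, $f(x_t)$ has posterior variance at most $s^2/\Lambda$. There are $dK\le\Lambda/4$ odd blocks. By Chebyshev's inequality and a union bound, $|M_t-f(x_t)|\le\varepsilon$ in all used blocks except with probability $4/\log\Lambda$. On that event, every flagged block contains an error.

Thus, with probability at least $15/16-o(1)$, the learner abstains at most $B$ times and uses fewer than $\sqrt\Lambda$ odd blocks. It follows that
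$$
B\ge(dK-\sqrt\Lambda)\,\ell=\Omega(d\Lambda\log\Lambda/\varepsilon^2). \qquad ∎
$$

## B Proofs for Section 5

### B.1 Proof of Lemma 3

(a) Keep the hypotheses that are within $\zeta$ of every label received. If their values at the input fit in an interval of length $2u$, predict its midpoint. Otherwise abstain. The target $f$ is always kept, so predictions are accurate.

At an abstention, some kept $h$ differs from $f$ by more than $u$. It differs from $f$ by at most $2\zeta$ at each earlier abstention. If there were $e(u)+1$ abstentions, they would form a $(u,u^2)$-sequence, contradicting the definition of $e(u)$.

(b) Present a $(2u,\zeta^2)$-sequence with exact labels from its base $f$. All labels before round $t$ are also within $\zeta$ of $h_t$. No prediction is within $u$ of both $f(x_t)$ and $h_t(x_t)$, so the learner abstains in every round. Hence $n(2u,\zeta^2)\le b$. Apply Lemma 1. ∎

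### B.2 Proof of Theorem 4

Write $D=D(\varepsilon)$, and number only the rounds on which the new learner abstains.

**Experts.** Choose a grid of at most $2/\zeta$ points that approximates $[-\frac12,\frac12]$ to within $\zeta$. Each string of $b$ grid points defines an expert $g$. The expert runs the tolerant learner on $x_1,x_2,\dots$. If that learner predicts at step $s$, then $g_s$ is its prediction. If it abstains, then $g_s$ is the next symbol of the string, or zero if none remains, and $g_s$ is supplied as the label.

Each $g_s$ is determined before $y_s$. On every input sequence, some expert $g^\star$ has correctly rounded labels and so satisfies $|g^\star_s-f(x_s)|\le\gamma$ for all $s$.

**The learner.** Put
$$
L=b\log(2/\zeta)+\log(2/\delta),\qquad N=\lceil2(64L+1)D\rceil,\qquad R=3N\gamma^2+16L .
$$
After $t$ abstentions, let $\hat g$ minimize $\sum_{s\le t}(y_s-g_s)^2$ over the experts. Define
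$$
\mathcal V_t=\Bigl\{h\in\mathcal F:\sum_{s\le t}(h(x_s)-\hat g_s)^2\le R\Bigr\}.
$$
If the values of $\mathcal V_t$ at the input fit in an interval of length $2\varepsilon$, predict its midpoint. Otherwise abstain.

**Accuracy.** For an expert $g$, let $\Delta_s=g_s-f(x_s)$ and $W_t(g)=\sum_{s\le t}\Delta_s^2$. Both processes
$$
\exp\Bigl(\pm\tfrac12\sum_{s\le t}\xi_s\Delta_s-\tfrac18W_t(g)\Bigr)
$$
are nonnegative supermartingales. By Ville's inequality and a union bound, with probability at least $1-\delta$,
$$
\Bigl|\sum_{s\le t}\xi_s\Delta_s\Bigr|\le\tfrac14W_t(g)+2L\qquad\text{for all $g$ and $t$.}
$$
Work on this event. The squared loss of $g$ minus that of $f$ equals $W_t(g)-2\sum_{s\le t}\xi_s\Delta_s$. It lies between $\frac12W_t(g)-4L$ and $\frac32W_t(g)+4L$. Comparing $\hat g$ with $g^\star$ gives
$$
W_t(\hat g)\le3W_t(g^\star)+16L\le R\qquad(t\le N).
$$
Hence $f\in\mathcal V_t$ for all $t\le N$, and predictions made from these sets are accurate.

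**Abstentions.** At abstention $t\le N+1$, some $h_t\in\mathcal V_{t-1}$ differs from $f$ by more than $\varepsilon$ at $x_t$. Its energy is at most $4R$, by the triangle inequality. These abstentions form an $(\varepsilon,4R)$-sequence. By Lemma 1, their number is at most
$$
(4R+1)D=12N\gamma^2D+(64L+1)D\le N/2+N/2 .
$$
So abstention $N+1$ never occurs, and $N=O(LD)$. ∎

### B.3 Proof of Theorem 5

**Abstentions.** Define the nonnegative potential
$$
\Psi(V)=\log\det\bigl(V+\tfrac2\tau I\bigr)-\log\det V .
$$
Initially $\Psi=d\log(1+9/(2\varepsilon^2))\le d\Lambda'$.

In Step 2, $\|\tilde x\|_{V^{-1}}^2=\tau$ and $\|\tilde x\|\le1$. The second determinant is multiplied by $1+\tau$, and the first by at most $1+\tau/2$. Since $\tau\le1$, the potential falls by at least $\tau/4$. Step 3 raises it by at most $d\log9$.

After $n$ abstentions, using $n_0\ge\beta/\tau$ and $\beta\ge18d$,
$$
\frac{n\tau}4\le d\Lambda'+\frac n{n_0}\,d\log9\le d\Lambda'+\frac{n\tau}8 .
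$$
Thus $n\le8d\Lambda'/\tau=72\beta d\Lambda'/\varepsilon^2$ on every run. Step 3 divides the run into phases, and there are at most $1+n/n_0\le1+\Lambda'$ of them.

**Accuracy.** We use Theorem 1 of [7]. Let $V_0\succ0$, let the vectors $\tilde x_s$ be predictable, and let $\tilde\xi_s$ be conditionally 1-sub-Gaussian. Put $V_t=V_0+\sum_{s\le t}\tilde x_s\tilde x_s^\top$. Then, with probability at least $1-\delta'$, for all $t$,
$$
\Bigl\|\sum_{s\le t}\tilde\xi_s\tilde x_s\Bigr\|_{V_t^{-1}}^2\le\log\frac{\det V_t}{\det V_0}+2\log\frac1{\delta'} .
$$

Apply this in each phase, conditionally on its initial state $(\mu_0,V_0)$, with $\delta'=\delta/(1+\Lambda')$. The scaled noise $\tilde\xi=a\xi$ qualifies because $a\le1$ is predictable. With probability at least $1-\delta$, the inequality holds in all phases. Within a phase, its right side is at most
$$
n_0\tau+2\log(1/\delta')\le(\beta+1)+2\beta\le4\beta .
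$$

We show by induction that each phase starts with $\|\mu_0-\theta\|_{V_0}\le\sqrt\beta$. This holds for the first phase because $\|\theta\|\le\frac12$. During a phase,
$$
\mu_t-\theta=V_t^{-1}\Bigl(V_0(\mu_0-\theta)+\sum_{s\le t}\tilde\xi_s\tilde x_s\Bigr).
$$
Since $V_t\succeq V_0$, it follows that
$$
\|\mu_t-\theta\|_{V_t}\le\|\mu_0-\theta\|_{V_0}+2\sqrt\beta\le3\sqrt\beta .
$$
Dividing $V$ by nine restores the induction hypothesis. Every prediction therefore has error at most $3\sqrt\beta\,\|x\|_{V^{-1}}\le3\sqrt{\beta\tau}=\varepsilon$. ∎

## References

[1] V. Saligrama. When can safe controllers adapt? Information before commitment. arXiv:2607.16895, 2026.

[2] L. Li, M. L. Littman, and T. J. Walsh. Knows what it knows: A framework for self-aware learning. *ICML*, pages 568–575, 2008.

[3] L. Li, M. L. Littman, T. J. Walsh, and A. L. Strehl. Knows what it knows: A framework for self-aware learning. *Machine Learning*, 82:399–443, 2011.

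[4] A. L. Strehl and M. L. Littman. Online linear regression and its application to model-based reinforcement learning. *NIPS*, 2007.

[5] T. J. Walsh, I. Szita, C. Diuk, and M. L. Littman. Exploring compact reinforcement-learning representations with linear regression. *UAI*, 2009.

[6] N. Cesa-Bianchi, C. Gentile, and F. Orabona. Robust bounds for classification via selective sampling. *ICML*, 2009.

[7] Y. Abbasi-Yadkori, D. Pál, and Cs. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.

[8] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NIPS*, 2013.

[9] D. J. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*, 2021.

[10] G. Li, P. Kamath, D. J. Foster, and N. Srebro. Understanding the eluder dimension. *NeurIPS*, 2022.

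[11] S. Hanneke. The star number and eluder dimension: Elementary observations about the dimensions of disagreement. *COLT*, 2024.

[12] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

[13] L. Lin, M. Ying, S. Ghosh, K. Khamaru, and C.-H. Zhang. Statistical limits of adaptive linear models: Low-dimensional estimation and inference. *NeurIPS*, 2023.

[14] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

[15] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[16] J. He, D. Zhou, T. Zhang, and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*, 2022.

[17] P. L. Bartlett, P. M. Long, and R. C. Williamson. Fat-shattering and the learnability of real-valued functions. *Journal of Computer and System Sciences*, 52:434–452, 1996.
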